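# Rounding under Side Constraints: One Point for All Norms, up to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** On the standard simplex, a single rounding to the regular grid is closest in all $\ell^p$-norms at once. We determine how much of this survives under arbitrary constraints, when each coordinate is rounded up or down. One linear optimization over the feasible roundings yields a point which is within the golden ratio $\phi=1.618\ldots$ of the closest feasible rounding in every symmetric norm. For each family of feasible roundings, with the target ranging over the whole grid cell, we find the best possible factor exactly. The constant $\phi$ cannot be lowered in general, even for doubly stochastic targets and the two norms $\ell^1$ and $\ell^\infty$. To serve all symmetric norms on $\mathbb R^n$ with a fixed factor between $1$ and $\phi$, a list of $\Theta((\log n)^\kappa)$ roundings is sufficient and, in the worst case, necessary. The exponent $\kappa$ grows by one whenever the factor drops below a root of $\gamma^{j+1}=\gamma+1$.

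**Keywords** Rounding · regular grid · proximal point · symmetric norm · majorization · golden ratio

## 1 Introduction

### 1.1 Motivations and Paper Organization

A fractional vector often has to be rounded to a grid without violating some constraints. The simplest instance is the standard simplex $\Delta^n$ with its regular grid of points with denominator $r$. Bomze, Gollowitzer and Yıldırım [2] proved that here the choice of a norm is immaterial: rounding up the coordinates with the largest fractional parts gives a closest grid point in all $\ell^p$-norms, $1\le p\le\infty$. They suggest this rule for rounding relaxed solutions under one balance constraint. Most relaxations have further constraints. For a table with prescribed row and column sums, Cox and Ernst [7] compute a closest rounding for any given $p$, but the answer may depend on $p$. We ask how far the norm independence found in [2] can be extended.

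Write $r\mathbf x=\mathbf m+\mathbf y$ with $\mathbf m$ integer and $\mathbf y\in[0,1]^n$. Rounding each coordinate up or down leads to a grid point $(\mathbf m+\mathbf z)/r$ with $\mathbf z\in\{0,1\}^n$, at distance $\|\mathbf y-\mathbf z\|/r$ from $\mathbf x$. The constraints single out a nonempty family $\mathcal F\subseteq\{0,1\}^n$, and $r$ plays no further role. In [2], $\mathcal F$ consists of all $\mathbf z$ with a given coordinate sum. We call $\mathbf z^*\in\mathcal F$ *$c$-proximal* to $\mathbf y$ if

$$\|\mathbf y-\mathbf z^*\|\le c\,\min_{\mathbf z\in\mathcal F}\|\mathbf y-\mathbf z\|\qquad\text{for every symmetric norm.}\tag{1}$$

The *proximity factor* $C(\mathcal F)$ is the infimum of all $c\geq1$ such that every $\mathbf y\in[0,1]^n$ has a $c$-proximal point.

The case $c=1$ belongs to the theory of least majorized elements. Such elements exist in generalized polymatroids [15] and, by a result of Ando, in jump systems. They may fail to exist in the intersection of two base polyhedra. See [8, Sect. 2] for these facts and [14] for converse results.

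Approximation in all norms at once was studied for scheduling and allocation in [1, 9]. For general sets of nonnegative vectors, a single solution may lose a factor of order $\sqrt n$, so Gupta, Moondra and Singh [10] consider lists of solutions, called portfolios. They show that for fixed $c>1$ lists of polynomial size serve all symmetric norms, and that size $n^{\Omega(1/\log\log n)}$ can be necessary. Rounding errors have a special feature: in each coordinate, the two possible errors add up to one. We are not aware of earlier work which determines the resulting factors or list sizes.

Our main result is that $C(\mathcal F)$ is the positive solution of

$$c-\frac1c=1-\frac1\lambda,\tag{2}$$

where the positive integer $\lambda$ is an exchange number of $\mathcal F$. The situation of [2] is $\lambda=1$, and the factor increases to $\phi=(1+\sqrt5)/2$ as $\lambda\to\infty$.

Section 2 gives a rule which attains this factor, and Section 3 proves the matching lower bound for every $\mathcal F$. The targets used there need not satisfy the constraints. Section 4 shows that $\phi$ remains best possible for targets which do. In Section 5 we find the order of the list size needed for each fixed factor between $1$ and $\phi$. Section 6 admits integer points outside the grid cell.

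### 1.2 Notation

We write $[k:m]=\{k,\dots,m\}$ and $s^+=\max\{s,0\}$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell^p$-norms and the Ky Fan norms $\|\mathbf v\|_{(k)}$, which add up the $k$ largest of the $|v_i|$. Norms of matrices are taken entrywise. For $\mathbf u,\mathbf v\in\{0,1\}^n$, let $D(\mathbf u,\mathbf v)=\{i:u_i\ne v_i\}$. A point $\mathbf w$ lies *between* $\mathbf u$ and $\mathbf v$ if $D(\mathbf u,\mathbf w)\subseteq D(\mathbf u,\mathbf v)$. The positive solution of (2) is denoted by $c_\lambda$.

## 2 A Threshold Rounding Rule

The *exchange number* of $\mathcal F$ is the least positive integer $\lambda$ with the following property. For all $\mathbf u,\mathbf v\in\mathcal F$ and $i\in D(\mathbf u,\mathbf v)$, some $\mathbf w\in\mathcal F$ between $\mathbf u$ and $\mathbf v$ satisfies

$$w_i=v_i\qquad\text{and}\qquad|D(\mathbf u,\mathbf w)|\le\lambda+1 .$$

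For $\lambda=1$ this is the axiom of a delta-matroid [3]. The general notion is in the spirit of the extendible systems of [12].

**Lemma 1** *Let $\mathbf u,\mathbf v\in\mathcal F$ and $I\subseteq D(\mathbf u,\mathbf v)$. Then some $\mathbf w\in\mathcal F$ between $\mathbf u$ and $\mathbf v$ satisfies $I\subseteq D(\mathbf u,\mathbf w)$ and $|D(\mathbf u,\mathbf w)\setminus I|\le\lambda|I|$.*

*Proof* Start at $\mathbf u$. While the current point differs from $\mathbf v$ at some $i\in I$, apply the exchange property to this point, $\mathbf v$ and $i$. There are at most $|I|$ steps, and each changes at most $\lambda$ coordinates outside $I$. $\square$

We compare error vectors by the classical criterion for weak majorization, which also underlies [5, 9].

**Lemma 2** *Let $\mathbf a,\mathbf b\in\mathbb R^n_+$ and $c>0$. If $\sum_i(a_i-t)^+\le\sum_i(cb_i-t)^+$ for all $t\ge0$, then $\|\mathbf a\|\le c\|\mathbf b\|$ for every symmetric norm.*

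*Proof* If $t$ is the $k$-th largest entry of $c\mathbf b$, then
$$\|\mathbf a\|_{(k)}\le kt+\sum_i(a_i-t)^+\le kt+\sum_i(cb_i-t)^+=\|c\mathbf b\|_{(k)}.$$
By Fan's dominance theorem [11], an inequality which holds in all Ky Fan norms holds in all symmetric norms. $\square$

Our rule ignores errors up to a threshold $\tau$ and minimizes the total excess

$$H_\tau(\mathbf z)=\sum_{i=1}^n\big(|y_i-z_i|-\tau\big)^+ .$$

On $\{0,1\}^n$ this function is affine, with coefficients $(1-y_i-\tau)^+-(y_i-\tau)^+$. So the rule requires one linear optimization over $\mathcal F$.

**Theorem 1** *Let $\mathcal F\subseteq\{0,1\}^n$ be nonempty with exchange number $\lambda$. Let $c_\lambda\le c\le\phi$ and $\tau=c/(1+c)$. For every $\mathbf y\in[0,1]^n$, each minimizer $\mathbf z^*$ of $H_\tau$ over $\mathcal F$ is $c$-proximal to $\mathbf y$.*

*Proof* Note that $\tau\ge\frac12$, $c(1-\tau)=\tau$ and $c-\tau=c\tau$. Put $\delta=(1+c-c^2)/(1+c)$. Direct calculation and the bounds on $c$ give

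$$\delta=1-c\tau=\tau-c+1,\qquad 0\le\lambda\delta\le\tau.\tag{3}$$

Fix $\mathbf z\in\mathcal F$ and $t\ge0$. Let $a_i=|y_i-z_i^*|$, $b_i=|y_i-z_i|$ and $D=D(\mathbf z^*,\mathbf z)$. Then $a_i+b_i=1$ on $D$, and $a_i=b_i$ elsewhere. Define

$$\varepsilon_i=(a_i-t)^+-(cb_i-t)^+,\qquad\theta_i=(a_i-\tau)^+-(b_i-\tau)^+,$$

and write $\varepsilon(J)$ and $\theta(J)$ for the sums over $i\in J$. Outside $D$ we have $\varepsilon_i\le0$, so by Lemma 2 it suffices to show $\varepsilon(D)\le0$. This is clear for $t\geq1$. The choice of $\mathbf z^*$ implies

$$\theta\big(D(\mathbf z^*,\mathbf w)\big)=H_\tau(\mathbf z^*)-H_\tau(\mathbf w)\le0\quad\text{for all }\mathbf w\in\mathcal F\text{ between }\mathbf z^*\text{ and }\mathbf z.\tag{4}$$

*Case 1: $\tau\le t<1$.* Let $I=\{i\in D:a_i>t\}$. Lemma 1, applied from $\mathbf z^*$ towards $\mathbf z$, gives a set $J=D(\mathbf z^*,\mathbf w)\supseteq I$ with $|J\setminus I|\le\lambda|I|$. For $i\in I$ we have $\theta_i=a_i-\tau$, so
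$$\varepsilon_i\le c(a_i-t)=c\theta_i-c(t-\tau).$$
For $i\in J\setminus I$,
$$\varepsilon_i=-(cb_i-t)^+\le-c(b_i-\tau)^++(t-c\tau)^+\le c\theta_i+(t-c\tau)^+.$$
On $D\setminus J$ we have $\varepsilon_i\le0$. Summing and using (4), we obtain
$$\varepsilon(D)\le|I|\,\big[\lambda(t-c\tau)^+-c(t-\tau)\big].$$
The bracket is convex in $t$. It vanishes at $t=\tau$ and equals $\lambda\delta-\tau\le0$ at $t=1$. Hence $\varepsilon(D)\le0$.

*Case 2: $0\le t<\tau$.* Now let $I=\{i\in D:b_i>c-t\}$. We first claim that

$$\varepsilon_i\le(1+c)\theta_i\qquad\text{for all }i\in D\setminus I.\tag{5}$$

If $a_i>\tau$, then $\varepsilon_i\le a_i-cb_i=(1+c)(a_i-\tau)=(1+c)\theta_i$. If $a_i,b_i\le\tau$, then $cb_i\ge c(1-\tau)=\tau\ge a_i$, so $\varepsilon_i\le0=\theta_i$. If $b_i>\tau$, then
$$\varepsilon_i=\max\{1-(1+c)b_i,\ t-cb_i\}\le c-(1+c)b_i=(1+c)\theta_i,$$
because $c\ge1$ and $b_i\le c-t$. This proves (5).

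If $I$ is empty, then (4) and (5) give $\varepsilon(D)\le0$. Otherwise $t>c-1$. We apply Lemma 1 in the opposite direction, from $\mathbf z$ towards $\mathbf z^*$, and get $K=D(\mathbf z,\mathbf w)\supseteq I$ with $|K\setminus I|\le\lambda|I|$. The set $J=D\setminus K$ equals $D(\mathbf z^*,\mathbf w)$, so (4) and (5) yield
$$\varepsilon(J)\le(1+c)\theta(J)\le\theta(J).$$
For $i\in K\setminus I$, the inequalities $(a_i-t)^+\le(a_i-\tau)^++\tau-t$ and $(cb_i-t)^+\ge(b_i-\tau)^+$ give
$$\varepsilon_i\le\theta_i+(\tau-t).$$
For $i\in I$ we have $b_i>c-\tau\ge\tau$ and $a_i<1-c+t\le t$. Therefore
$$\varepsilon_i=t-cb_i=\theta_i-(c-1)b_i-(\tau-t)\le\theta_i-(c-1)(c-t)-(\tau-t).$$
Since $\theta(D)\le0$, adding these estimates shows that
$$\varepsilon(D)\le|I|\,\big[(\lambda-1)(\tau-t)-(c-1)(c-t)\big].$$
The bracket is affine in $t$ and nonpositive at $t=\tau$. At $t=c-1$ it equals $\lambda\delta-\tau\le0$, by (3). Hence again $\varepsilon(D)\le0$. $\square$

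The choice $c=\phi$ gives a rule which does not depend on $\lambda$.

**Corollary 1** *For every nonempty $\mathcal F\subseteq\{0,1\}^n$ and every $\mathbf y\in[0,1]^n$, each minimizer of $H_{1/\phi}$ over $\mathcal F$ is $\phi$-proximal to $\mathbf y$.*

For tables with prescribed row and column sums, such a minimizer is found by solving one capacitated transportation problem.

The threshold is essential. Let $\mathcal F$ consist of the zero vector and the vector of all ones, and let $\mathbf y=(1,s,\dots,s)$ with $s$ slightly below $\frac12$. For large $n$ the zero vector is closest in $\ell^1$ and in $\ell^2$, yet it loses a factor of almost $2$ in $\ell^\infty$.

## 3 Exact Values for the Proximity Factor

Next we show that Theorem 1 cannot be improved for any family.

**Theorem 2** *Every nonempty $\mathcal F\subseteq\{0,1\}^n$ with exchange number $\lambda$ satisfies*
$$C(\mathcal F)=c_\lambda=\frac{\lambda-1+\sqrt{(\lambda-1)^2+4\lambda^2}}{2\lambda}.$$
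*The lower bound is already forced by the two norms $\|\cdot\|_\infty$ and $\|\cdot\|_{(\lambda)}$.*

*Proof* Theorem 1 gives $C(\mathcal F)\le c_\lambda$, which settles $\lambda=1$. Let $\lambda\ge2$ and $c=c_\lambda$. By minimality of $\lambda$, there are $\mathbf u,\mathbf v,i$ for which the smallest admissible exchange $\mathbf w$ has $|D(\mathbf u,\mathbf w)|=\lambda+1$. Replace $\mathbf v$ by this $\mathbf w$. Then $D=D(\mathbf u,\mathbf v)$ has $\lambda+1$ elements, and $\mathbf v$ is the only point of $\mathcal F$ between $\mathbf u$ and $\mathbf v$ with $i$-th coordinate $v_i$.

Define $\mathbf y\in[0,1]^n$ by
$$|y_j-v_j|=1/c\quad\text{for }j\in D\setminus\{i\},\qquad y_j=v_j\quad\text{for all other }j.$$
Then $\|\mathbf y-\mathbf v\|_\infty=1/c$. Any other $\mathbf z\in\mathcal F$ differs from $\mathbf v$ at $i$ or outside $D$, so $\|\mathbf y-\mathbf z\|_\infty=1$. Thus every point except $\mathbf v$ loses the factor $c$ in the maximum norm.

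The nonzero errors of $\mathbf u$ are one entry $1$ and $\lambda$ entries $1-1/c$. Hence, by (2),
$$\frac{\|\mathbf y-\mathbf v\|_{(\lambda)}}{\|\mathbf y-\mathbf u\|_{(\lambda)}}=\frac{\lambda/c}{1+(\lambda-1)(1-1/c)}=\frac{\lambda}{\lambda c-\lambda+1}=c .$$
So $\mathbf v$ loses the factor $c$ as well. $\square$

The possible factors therefore form the sequence $1,\ 1.280\ldots,\ 1.387\ldots,\ \dots$, which increases to $\phi$. In particular, a family which is not a delta-matroid has factor at least $(1+\sqrt{17})/4$.

The qualitative statement that $C(\mathcal F)=1$ characterizes delta-matroids is close to known results [3, 4, 14]. The target in the proof can be seen as a quantitative version of the argument for [4, Thm. 4.2].

## 4 Asymptotic Values for Feasible Targets

In [2] the target itself satisfies the balance constraint. With two crossing systems of balance constraints, this restriction does not help asymptotically.

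**Theorem 3** *Let $\mathcal F$ be the set of permutation matrices of order $N\ge3$, and let $L=\lfloor(N-1)/2\rfloor$.*

*(a) Every doubly stochastic matrix has a $\big(\phi-\frac1{4N}\big)$-proximal permutation matrix.*

*(b) For some doubly stochastic $X$, every permutation matrix is at least $\phi-\frac{13}{L}$ times as far from $X$ as the closest one, in $\ell^1$ or in $\ell^\infty$.*

*Proof* (a) Two permutation matrices differ on disjoint alternating cycles with at most $2N$ entries each, and these cycles can be switched separately. So $\lambda\le2N-1$. The derivative of $c-1/c$ is at most $2$ for $c\ge1$, whence $\phi-c_\lambda\ge1/(2\lambda)$. Now apply Theorem 1.

(b) Let $N=2L+1$, with indices $[0:2L]$. For even $N$, add one index fixed by all permutations constructed below. Let $P_0$ be the matrix of the cycle $(0,1,\dots,L)$, and let $T_j$ be that of the transposition $(0,j)$. With $\tau=1/\phi$, put
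$$X=(1-\tau)P_0+\frac\tau L\sum_{j=L+1}^{2L}T_j .$$
Then $\|X-P_0\|_\infty=\tau$.

A permutation matrix $P$ with $\|X-P\|_\infty<1-\tau/L$ uses only entries of $X$ larger than $\tau/L$. It must therefore map $0$ to $1$, then $1$ to $2$, and so on, and it must fix all $j>L$. So $P=P_0$, and every other permutation matrix loses at least $(1-\tau/L)/\tau=\phi-1/L$ in $\ell^\infty$.

For any permutation matrix $P$, the distance $\|X-P\|_1$ is twice the sum of $1-X_{vw}$ over the positions with $P_{vw}=1$. Hence
$$\frac{\|X-P_0\|_1}{\|X-T_{2L}\|_1}\ge\frac{L\tau}{L(1-\tau)+3}\ge\phi-\frac{3\phi^3}{L}\ge\phi-\frac{13}L .\qquad\square$$

The golden ratio also appears on the standard simplex itself, once the coordinates carry weights. Fix positive integers $w_i$ and repeat the $i$-th coordinate $w_i$ times. Corollary 1 then gives a rounding within $\phi$ of the closest one in $\ell^\infty$ and in all norms $(\sum_iw_i|v_i|^p)^{1/p}$.

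Conversely, take $r=1$, $\tau=1/\phi$, $\mathbf x=(1-\tau,\tau/L,\dots,\tau/L)\in\Delta^{L+1}$ and weights $(W,1,\dots,1)$. In the weighted $\ell^1$-norm, the first vertex loses at least $W\tau/(W(1-\tau)+2)$. In $\ell^\infty$, all other vertices lose at least $\phi-1/L$. Both ratios tend to $\phi$ as $W,L\to\infty$.

## 5 Lists of Proximal Points

One may hope to beat $\phi$ by offering several roundings. Call $\mathcal L\subseteq\mathcal F$ a *$c$-list* for $\mathbf y$ if, for every symmetric norm, some member of $\mathcal L$ is within a factor $c$ of the closest point of $\mathcal F$.

For $j\ge1$, let $\gamma_j>1$ be the root of $\gamma^{j+1}=\gamma+1$. These numbers decrease to $1$:
$$\gamma_1=\phi,\qquad\gamma_2=1.3247\ldots\ \text{(the plastic number)},\qquad\gamma_3=1.2207\ldots$$

For the upper bound we sort solutions into geometric classes, as is customary for approximate Pareto sets and portfolios [5, 10, 13]. The work lies in showing that $\kappa$ class parameters suffice.

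**Lemma 3** *Let $\kappa\ge1$ and $c=\gamma_{\kappa+1}$. For every nonempty $\mathcal F\subseteq\{0,1\}^n$, $n\geq2$, and every $\mathbf y\in[0,1]^n$, there is a $c$-list of size $\mathcal O((\log n)^\kappa)$. The constant depends only on $\kappa$.*

*Proof* Put $t_m=c^{-m}$ and $h_m=H_{t_m}$. By the choice of $c$, we have $t_{\kappa+1}=c/(1+c)=:\tau$ and $t_\kappa=c\tau$. Let $\sigma=\frac34(c-1)\tau$ and $\eta=\sigma/(8\kappa)$.

Place two points of $\mathcal F$ in the same class if, for each $m\in[1:\kappa]$, they have the same value of $\lfloor\log_{1+\eta}(1+h_m)\rfloor$, and $h_m$ vanishes at both or at neither. There are at most $(2+\log_{1+\eta}(1+n))^\kappa$ classes. From each class select a minimizer of $h_{\kappa+1}$.

Let $\mathbf z\in\mathcal F$, let $\mathbf z^*$ be the point selected from its class, and define $a_i,b_i,\varepsilon_i$ as in the proof of Theorem 1. By Lemma 2, it suffices to show $\sum_i\varepsilon_i\le0$ for $0\le t<1$.

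*Case 1: $t_m\le t\le t_{m-1}$ for some $m\in[1:\kappa+1]$.* We may assume that some $a_i$ exceeds $t$. Then $h_m(\mathbf z^*)>0$, and so $h_m(\mathbf z)>0$. Consequently,
$$\sum_i(a_i-t)^+\le h_m(\mathbf z^*)-(t-t_m),\qquad\sum_i(cb_i-t)^+\ge c\,h_m(\mathbf z)+(t_{m-1}-t).$$
The claim follows, because $h_m(\mathbf z^*)\le(1+\eta)h_m(\mathbf z)+\eta$, while $\eta\le c-1$ and $\eta\le t_{m-1}-t_m$.

*Case 2: $0\le t<\tau$.* For $s\in[\tau,1]$ define
$$f_-(s)=(s-t)^+-(c(1-s)-t)^+=\min\{s-t,\ (1+c)s-c\},$$
$$f_+(s)=(cs-t)^+-(1-s-t)^+=\min\{cs-t,\ (1+c)s-1\}.$$
Then $f_+$ is concave and nonnegative, and $f_+(s)-f_-(s)\ge(c-1)s$.

Let $\omega$ be the continuous function on $[0,1]$ which vanishes on $[0,\tau]$, agrees with $f_+$ at $t_\kappa,\dots,t_0$, and is affine between consecutive $t_m$. By concavity, $\omega\le f_+$ on $[\tau,1]$.

Since $c(c-1)\le f_+(c\tau)\le c^2-1$, the slope of $\omega$ on $[\tau,t_\kappa]$ lies between $1+c$ and $(1+c)/\tau\le5$. On this interval, therefore, $\omega(s)\ge(1+c)(s-\tau)\ge f_-(s)$.

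On $[t_m,t_{m-1}]$ with $m\le\kappa$, the slopes of $f_+$ lie in $[c,c+1]$. So $f_+$ exceeds its chord $\omega$ by at most $(t_{m-1}-t_m)/4=(c-1)t_m/4$. It follows that $\omega\ge f_-+\sigma$ on $[t_\kappa,1]$.

Let $\chi_i=1$ if $a_i>t_\kappa$, and $\chi_i=0$ otherwise. We claim that
$$\varepsilon_i\le\omega(a_i)-\omega(b_i)-\sigma\chi_i\qquad\text{for all }i.\tag{6}$$
If $a_i=b_i$, then $\varepsilon_i\le0$, and $\varepsilon_i=-(c-1)a_i\le-\sigma$ whenever $\chi_i=1$. Otherwise $a_i+b_i=1$. In that case $\varepsilon_i=f_-(a_i)$ if $a_i>\tau$, and $\varepsilon_i=-f_+(b_i)$ if $b_i>\tau$, while $\varepsilon_i\le0$ if neither exceeds $\tau$. The bounds on $\omega$ give (6) in each case.

All slopes of $\omega$ on $[\tau,1]$ lie in $[1,5]$. Hence
$$\omega(s)=\sum_{m=1}^{\kappa+1}\beta_m(s-t_m)^+\quad\text{with }\beta_{\kappa+1}>0\text{ and }|\beta_m|\le4\text{ for }m\le\kappa .$$
Let $Q=\sum_i\chi_i$. For $m\le\kappa$ we have $h_m(\mathbf z^*)\le Q$. The definition of the classes thus gives $|h_m(\mathbf z^*)-h_m(\mathbf z)|\le2\eta Q$, also when $Q=0$. Summing (6) and using $h_{\kappa+1}(\mathbf z^*)\le h_{\kappa+1}(\mathbf z)$, we arrive at $\sum_i\varepsilon_i\le(8\kappa\eta-\sigma)Q=0$. $\square$

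The lower bound holds for feasible targets.

**Lemma 4** *Let $\kappa\ge1$ and $1<c<\gamma_\kappa$. For every large $N$ there is a doubly stochastic matrix $X$ of order $N$ with the following property. If $\mathcal F$ is the set of permutation matrices which vanish wherever $X$ does, then every $c$-list for $X$ has $\Omega((\log N)^\kappa)$ members. The constant depends only on $c$ and $\kappa$.*

*Proof* Write $\gamma=\gamma_\kappa$ and $t_m=\gamma^{-m}$. Then $t_\kappa+t_{\kappa+1}=1$ and $t_{\kappa+1}>\frac13$. Fix an integer $G\ge\kappa+2$ with $c(1+15/G)<\gamma$. Let $B$ be an integer so large that $M=B^\kappa$ satisfies
$$1/M<1-t_1,\qquad c\,(1+15/G)<(1-1/M)\,\gamma.\tag{7}$$

Consider the $M$ tuples $\alpha=(\alpha_0,\dots,\alpha_\kappa)$ with $\alpha_1,\dots,\alpha_\kappa\in[1:B]$ and $\sum_m\alpha_m=\kappa B+1$. All their entries lie in $[1:\kappa B]$. Put
$$k_m(\alpha)=G^{\,m\kappa B+\alpha_m},\qquad m\in[0:\kappa].$$
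Then $k_m(\alpha)\ge Gk_{m-1}(\alpha)$ for $m\geq1$. As the tuples have equal sums, for $\alpha'\ne\alpha$ there is an $m$ with $k_m(\alpha')\ge Gk_m(\alpha)$.

We build a digraph from a hub $o$ and disjoint directed paths $S_m(\alpha)$ with $k_m(\alpha)$ vertices. It carries two kinds of weighted cycles:

- The *main cycle* of $\alpha$ runs from $o$ through $S_0(\alpha),\dots,S_\kappa(\alpha)$ and back to $o$. It has weight $1/M$.
- For $m\ge1$, an arc from the last to the first vertex closes $S_m(\alpha)$ to a *side cycle*. It has weight $1-t_m-1/M$.

The *load* of a vertex is the total weight of the cycles through it. It equals $1$ at $o$, $1/M$ on $S_0(\alpha)$, and $1-t_m$ on $S_m(\alpha)$ for $m\ge1$. For $v\neq w$, let $X_{vw}$ be the total weight of the cycles using the arc $(v,w)$. Let $X_{vv}$ be one minus the load of $v$. Then $X$ is doubly stochastic. All off-diagonal entries, and all loads except that of $o$, are at most $t_{\kappa+1}$.

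Since $X_{oo}=0$, every $P\in\mathcal F$ moves $o$. Its cycle through $o$ enters each path at the first vertex, so it cannot use a closing arc. Thus every $P\in\mathcal F$ contains exactly one main cycle.

To each $\alpha$ we attach the symmetric norm
$$\|V\|_\alpha=\max_{m\in[0:\kappa]}\ \frac{\|V\|_{(Gk_m(\alpha))}}{G\,k_m(\alpha)\,t_{m+1}} .$$
Let $P_\alpha\in\mathcal F$ consist of the main cycle of $\alpha$ and fixed points. An entry of $X-P_\alpha$ can exceed $t_{m+1}$ in absolute value only if it belongs to a vertex or arc of $S_0(\alpha),\dots,S_m(\alpha)$, or to one of the $\kappa+2$ connecting arcs of that main cycle. The number of these entries is at most $2\sum_{j\le m}k_j(\alpha)+\kappa+2\le5k_m(\alpha)$. Therefore
$$\|X-P_\alpha\|_\alpha\le1+\frac5{G\,t_{\kappa+1}}\le1+\frac{15}G .$$

Suppose now that $P\in\mathcal F$ contains the main cycle of some $\alpha'\ne\alpha$. Choose $m$ with $k_m(\alpha')\ge Gk_m(\alpha)$. The diagonal entries of $X-P$ along $S_m(\alpha')$ are at least $(1-1/M)t_m$, so
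$$\|X-P\|_\alpha\ge(1-1/M)\,\gamma .$$
By (7), a $c$-list must contain, for every $\alpha$, a permutation with the main cycle of $\alpha$. Its size is therefore at least $B^\kappa$.

The order of $X$ is at most $1+2MG^{(\kappa+1)\kappa B}=e^{\mathcal O(B)}$. Given a large $N$, choose $B$ of order $\log N$ such that this order is at most $N$, and pad $X$ with an identity block. $\square$

**Theorem 4** *Fix $c>1$. Let $\Lambda_c(n)$ be the size of a smallest $c$-list, maximized over all nonempty $\mathcal F\subseteq\{0,1\}^n$ and all $\mathbf y\in[0,1]^n$. If $c\ge\phi$, then $\Lambda_c(n)=1$. If $\gamma_{\kappa+1}\le c<\gamma_\kappa$, then*
$$\Lambda_c(n)=\Theta\big((\log n)^\kappa\big)\qquad\text{as }n\to\infty .$$
*The lower bound persists under the restriction $\mathbf y\in\operatorname{conv}\mathcal F$.*

*Proof* Combine Corollary 1 and Lemmas 3 and 4. In Lemma 4 take $N=\lfloor\sqrt n\rfloor$ and fill up with zero coordinates. The matrix $X$ lies in $\operatorname{conv}\mathcal F$ by Birkhoff's theorem. $\square$

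So one rounding achieves the factor $\phi$, while no bounded number of roundings achieves a smaller factor for all symmetric norms in all dimensions.

Randomization does not help either. In the construction with $\kappa=1$, any distribution on $\mathcal F$ gives some main cycle, say that of $\alpha$, probability at most $1/M$. The expected loss in $\|\cdot\|_\alpha$ is then at least $(1-1/M)^2\phi/(1+15/G)$, which can be made arbitrarily close to $\phi$.

## 6 Considerations beyond the Grid Cell

On the simplex, a closest grid point can always be found by rounding up or down [2]. For general constraints, proximity theorems such as [6] only confine attention to a larger box. The threshold rule remains best possible in the worst case, with a factor that depends on the radius of the box.

**Theorem 5** *Let $\rho\ge\frac12$, $c=\frac12\big(\rho+\sqrt{\rho^2+4\rho}\big)$ and $\tau=c/(1+c)$. Let $\mathbf y\in\mathbb R^n$, and let $\mathcal F\subset\mathbb Z^n$ be a nonempty set of points with $\|\mathbf y-\mathbf z\|_\infty\le\rho$. Then each minimizer $\mathbf z^*$ of $H_\tau$ over $\mathcal F$ satisfies (1). No rule achieves a smaller factor for all such $n$, $\mathbf y$ and $\mathcal F$.*

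*Proof* We have $c\geq1$ and $\rho=c\tau=c-\tau$. With the earlier notation, $a_i,b_i\le\rho$, and $a_i=b_i$ or $a_i+b_i\ge1$. For $t\ge\rho$, clearly $\sum_i\varepsilon_i\le0$. For $\tau\le t\le c\tau$,
$$\sum_i\varepsilon_i\le H_\tau(\mathbf z^*)-cH_\tau(\mathbf z)\le0 .$$
For $t<\tau$, it suffices to show $\varepsilon_i\le(1+c)\theta_i$, that is, $U(a_i)\le V(b_i)$ with
$$U(a)=(a-t)^+-(1+c)(a-\tau)^+,\qquad V(b)=(cb-t)^+-(1+c)(b-\tau)^+ .$$
We have $U\le\tau-t$ everywhere, and $V\ge\tau-t$ on $[1-\tau,\rho]$. So let $b_i<1-\tau$. If $a_i=b_i$, the claim is clear. Otherwise $a_i\ge1-b_i>\tau$, and
$$U(a_i)=c(1-a_i)-t\le cb_i-t\le V(b_i).$$
Lemma 2 now gives (1).

For sharpness, let $\mathbf y=(\rho,1-\tau,\dots,1-\tau)$. Let $\mathcal F$ consist of $\mathbf 0$ and $(k,1,\dots,1)$, where $k$ is an integer nearest to $\rho$. The first point loses $\rho/\tau=c$ in $\ell^\infty$. The loss of the second in $\ell^1$ tends to $\tau/(1-\tau)=c$ as $n\to\infty$. $\square$

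For $\rho=1$ we recover $\phi$. As the factor is unbounded in $\rho$, some restriction on the competing points is necessary for a constant guarantee.

Two questions remain open. Lemma 3 is an existence result, and we have not given an efficient algorithm for its lists. The norms in Lemma 4 are not $\ell^p$-norms, and we have not determined the list sizes needed when only the $\ell^p$-norms have to be served.
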